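# An elementary approach to the asymptotics of bias-reduced optimality gap estimators for stochastic programs on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The Averaged Two-Replication Procedure with Bias Reduction (A2RP-B) of Stockbridge and Bayraksan estimates an optimality gap from two halves of a sample, chosen by minimizing a Kantorovich metric. We give a short, self-contained proof that its point estimators are strongly consistent and that its confidence interval is asymptotically valid at every nominal level of at least 50%. The proof rests on the pigeonhole principle, the Weierstrass approximation theorem, and the scalar limit theorems. It assumes a compact feasible set, a compact support, and a continuous cost, so it covers the original class of two-stage stochastic linear programs without using convexity. Levels below 50% are also covered unless the relevant variance vanishes at every optimal solution. The published statement includes this last case, and we show on a newsvendor problem that it can fail there.

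**Keywords** Stochastic programming · Optimality gap · Strong consistency · Confidence intervals · Minimum-weight matching

**Mathematics Subject Classification** 90C15

## 1 Introduction

In this paper, we simplify the proof of the asymptotic results of Stockbridge and Bayraksan [11] on optimality gap estimation. These results concern the stochastic program

$$z^*=\min_{x\in X}\mathbb E f(x,\tilde\xi), \tag{SP}$$

in which $X\subset\mathbb R^{d_x}$, and the random vector $\tilde\xi$ has distribution $P$ and support $\Xi\subset\mathbb R^{d_\xi}$. A candidate solution $\hat x\in X$ is given, and the quantity of interest is its optimality gap $\mathscr G=\mathbb E f(\hat x,\tilde\xi)-z^*$.

The usual sampling estimators of $\mathscr G$ are biased upward [5]. The two-replication procedure of Bayraksan and Morton [2] adds to this bias by splitting the sample in two. A2RP-B [11] aims to limit the increase by making each half as close as possible to the whole sample. The halves are then no longer independent and identically distributed (i.i.d.) samples, and this is the difficulty in the analysis.

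The proof in [11, Theorems 2–4] has four stages. Weak convergence of the two halves comes from a comparison with a random partition and a metrization theorem [6]. Optimal solutions and values are treated through epi-convergence [8, 14]. For the sample variance, the integrand is shifted so that its square is convex, a uniform convergence theorem for convex functions [9] is applied, and the remaining steps are referred to [2]. The coverage proof is also completed by reference to [2]. The technique is treated again in the dissertation [10], and related results for Latin hypercube sampling appear in [12]. We know of no simpler earlier proof for A2RP-B.

Our argument starts from a deterministic observation. On a compact support, the pigeonhole principle forces each half to have asymptotically the same moments as the whole sample. Approximating by polynomials in $(x,\xi)$ jointly then gives a uniform law of large numbers for all continuous integrands at once, and every consistency statement can be read off from it. None of the results from [2, 6, 8, 9, 14] just mentioned is needed, and no result of [11] is assumed.

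The ingredients are classical. Pairing points inside small cells is a standard device in geometric matching [3], and worst-case bounds on the weight of a matching are given in [13]. Closely matched pairs are used to balance Lipschitz functions in experimental design [1, 4]. The polynomial step is the method of moments, and the general passage from weak to uniform convergence is due to Ranga Rao [7]. The deduction of consistency from uniform convergence is standard [2, 9]. The coverage argument is that of [2], as adapted in [11], written here in full. Our contribution is the shorter route obtained by combining these ideas, together with a counterexample.

The counterexample concerns one degenerate case of [11, Theorem 4], in which the nominal level is below 50% and the limiting variance is zero at every optimal solution. The published statement does not hold in general in this case, so our coverage theorem excludes it. All other assertions of [11, Theorems 2–4] are proved as stated.

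The next section lists our assumptions, and Sect. 3 recalls A2RP-B. Section 4 contains the proof. The counterexample is in Sect. 5, and Sect. 6 concludes.

## 2 Framework

We work under three assumptions:

(A1) $X$ is nonempty and compact,

(A2) $\Xi$ is compact,

(A3) $f$ is real-valued and continuous on $X\times\Xi$.

The first two are assumed in [11], and the third holds for the problems considered there. In those problems,

$$f(x,\xi)=cx+\min_y\{qy: Wy=R(\xi)-T(\xi)x,\ y\ge0\},$$

where $R$ and $T$ are affine, and the second stage is primal and dual feasible on $X\times\Xi$. Write the dual polyhedron $\{\pi:\pi W\le q\}$ as a cone plus the convex hull of finitely many points $\pi_l$. By duality, $f(x,\xi)=cx+\max_l\pi_l(R(\xi)-T(\xi)x)$, which is continuous.

We write $Qu=\int u\,dQ$ for a measure $Q$ on $\Xi$, and $\varphi_x=\varphi(x,\cdot)$ for a function $\varphi$ on $X\times\Xi$. Set

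$$g(x,\xi)=f(\hat x,\xi)-f(x,\xi),\qquad \sigma^2(x)=Pg_x^2-(Pg_x)^2 .$$

By bounded convergence, $Pf_x$ and $\sigma^2(x)$ are continuous in $x$. Hence the set $X^*$ of optimal solutions to (SP) is nonempty and compact, and $\sigma^2$ attains its minimum and maximum over $X^*$ at some points $x^*_{\min}$ and $x^*_{\max}$.

Throughout, $\tilde\xi^1,\tilde\xi^2,\dots$ are i.i.d. with distribution $P$, and $P_n=\frac1n\sum_{i=1}^n\delta_{\tilde\xi^i}$. Limits are taken along even $n\ge4$. Ties in the optimization problems below may be broken by any measurable rule.

## 3 Background

### 3.1 Partitioning the sample

For $S\subset\{1,\dots,n\}$ of size $n/2$, let $P_S=\frac2n\sum_{i\in S}\delta_{\tilde\xi^i}$. The Kantorovich distance between $P_n$ and $P_S$ is the transportation cost

$$\hat\mu_d(P_n,P_S)=\min_{\eta\ge0}\Big\{\sum_{i=1}^n\sum_{j\in S}\eta_{ij}\|\tilde\xi^i-\tilde\xi^j\|:\ \sum_{j\in S}\eta_{ij}=\tfrac1n\ \ \forall i,\quad \sum_{i=1}^n\eta_{ij}=\tfrac2n\ \ \forall j\Big\},$$

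where $\|\cdot\|$ is any fixed norm. Let $J_1$ be a solution of

$$\min\{\hat\mu_d(P_n,P_S):\ S\subset\{1,\dots,n\},\ |S|=n/2\}, \tag{PM}$$

and let $J_2$ be its complement. Then

$$P_{J_1}+P_{J_2}=2P_n. \tag{1}$$

### 3.2 The estimators

In our notation, the procedure of [11] reads as follows. Here $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

**A2RP-B**

*Input:* $\hat x\in X$, $\alpha\in(0,1)$, and an even $n$.

*Output:* An interval estimator of $\mathscr G$ with nominal level $1-\alpha$.

1. Draw $\tilde\xi^1,\dots,\tilde\xi^n$ and obtain $J_1,J_2$ from (PM).
2. For $k=1,2$, find a minimizer $x^*_{J_k}$ of $P_{J_k}f_x$ over $X$, with value $z^*_{J_k}$, and set
$$G_{J_k}=P_{J_k}f_{\hat x}-z^*_{J_k},\qquad s^2_{J_k}=\frac1{n/2-1}\sum_{i\in J_k}\big(g(x^*_{J_k},\tilde\xi^i)-G_{J_k}\big)^2 .$$
3. Set $G_J=\frac12(G_{J_1}+G_{J_2})$ and $s_J^2=\frac12(s^2_{J_1}+s^2_{J_2})$.
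4. Return $[\,0,\ G_J+z_\alpha s_J/\sqrt n\,]$.

## 4 Theoretical properties

We treat the empirical measures, the point estimators, and the interval estimator in turn. Theorems 1, 2, and 3 below correspond to Theorems 2, 3, and 4 of [11].

### 4.1 Convergence of empirical measures

The first step involves no probability, and it is the only one that uses (PM).

**Lemma 1** *Assume (A2). For every sequence of observations in $\Xi$ and every Lipschitz function $u:\Xi\to\mathbb R$, we have $P_{J_k}u-P_nu\to0$ for $k=1,2$.*

*Proof* Fix $\varepsilon>0$, let $D$ be the diameter of $\Xi$, and divide $\Xi$ into finitely many cells, say $N$, of diameter at most $\varepsilon$. Pair off the observations within each cell. At most one per cell is left over; pair these arbitrarily. The distances within the pairs add up to at most $n\varepsilon+ND$.

Let $S$ contain one index from each pair. Moving the mass $1/n$ of each index outside $S$ to its partner transports $P_n$ to $P_S$. Therefore

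$$\hat\mu_d(P_n,P_{J_1})\le\hat\mu_d(P_n,P_S)\le\varepsilon+ND/n. \tag{2}$$

If $u$ has Lipschitz constant $L$ and $\eta$ attains $\hat\mu_d(P_n,P_{J_1})$, then

$$|P_nu-P_{J_1}u|=\Big|\sum_{i,j}\eta_{ij}\big(u(\tilde\xi^i)-u(\tilde\xi^j)\big)\Big|\le L(\varepsilon+ND/n).$$

By (1), the same bound holds for $J_2$. Let $n\to\infty$ and then $\varepsilon\to0$. □

In practice, $J_1$ is computed by taking one index from each pair of a minimum-weight perfect matching. That matching weighs no more than the one just built, so the bound $\varepsilon+ND/n$ in (2) holds for it directly. We therefore do not need the equivalence of (PM) with the matching problem.

**Theorem 1** *Assume (A1)–(A3) and i.i.d. sampling. Almost surely (a.s.), for every continuous $\varphi:X\times\Xi\to\mathbb R$ and $k=1,2$,*

$$\sup_{x\in X}|P_{J_k}\varphi_x-P\varphi_x|\to0. \tag{3}$$

*In particular, $P_{J_1}$ and $P_{J_2}$ converge weakly to $P$, a.s. Of (A1)–(A3), this last conclusion needs only (A2).*

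*Proof* By the strong law of large numbers, a.s. $P_nu\to Pu$ for each of the countably many monomials $u(\xi)$. Fix such an outcome. Monomials are Lipschitz on $\Xi$, so $P_{J_k}u\to Pu$ by Lemma 1.

A polynomial in $(x,\xi)$ is a finite sum of monomials in $\xi$ whose coefficients are bounded functions on $X$. Hence (3) holds for polynomials. By the Weierstrass theorem, for any $\varepsilon>0$, a continuous $\varphi$ is uniformly within $\varepsilon$ of a polynomial on the compact set $X\times\Xi$. The upper limit in (3) is then at most $2\varepsilon$, which proves (3).

For weak convergence, take $\varphi$ independent of $x$; then $X$ and $f$ play no role. □

### 4.2 Consistency of the point estimators

We now apply Theorem 1 to the two functions $f$ and $g^2$.

**Theorem 2** *Assume (A1)–(A3) and i.i.d. sampling, and let $\hat x\in X$. Then, a.s.,*

(i) *every limit point of $x^*_{J_k}$ belongs to $X^*$, for $k=1,2$;*

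(ii) *$z^*_{J_k}\to z^*$, for $k=1,2$;*

(iii) *$G_J\to\mathscr G$;*

(iv) *$\sigma^2(x^*_{\min})\le\liminf_n s_J^2\le\limsup_n s_J^2\le\sigma^2(x^*_{\max})$.*

*Proof* Fix an outcome for which Theorem 1 holds, an index $k$, and a point $x^*\in X^*$. Write $x_n=x^*_{J_k}$, and let $\Delta_n\to0$ be the supremum in (3) for $\varphi=f$. Then

$$z^*\le Pf_{x_n}\le z^*_{J_k}+\Delta_n\le P_{J_k}f_{x^*}+\Delta_n\le z^*+2\Delta_n .$$

So $z^*_{J_k}\to z^*$, which is (ii), and $Pf_{x_n}\to z^*$, which gives (i) by continuity. Since $P_{J_k}f_{\hat x}\to Pf_{\hat x}$, both $G_{J_k}=P_{J_k}g_{x_n}$ and $Pg_{x_n}$ tend to $\mathscr G$. This proves (iii). Together with (3) for $\varphi=g^2$, it also gives

$$\Big(1-\frac2n\Big)s^2_{J_k}-\sigma^2(x_n)=\big[P_{J_k}g^2_{x_n}-Pg^2_{x_n}\big]-\big[G_{J_k}^2-(Pg_{x_n})^2\big]\to0 .$$

Because $\sigma^2$ is continuous on the compact set $X$, the sequence $s^2_{J_k}$ is bounded, and by (i) its limit points lie in $\sigma^2(X^*)$. Averaging over $k$ yields (iv). □

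### 4.3 Validity of the interval estimator

As in [2, 11], we bound $G_J$ from below by an i.i.d. average.

**Theorem 3** *Assume (A1)–(A3) and i.i.d. sampling, and let $\hat x\in X$ and $0<\alpha<1$. If $\alpha>1/2$, assume also that $\sigma^2(x^*_{\max})>0$. Then*

$$\liminf_{n\to\infty}\ \mathbb P\Big(\mathscr G\le G_J+\frac{z_\alpha s_J}{\sqrt n}\Big)\ge1-\alpha. \tag{4}$$

*Proof* Take $x^*=x^*_{\min}$ if $z_\alpha\ge0$ and $x^*=x^*_{\max}$ otherwise, and put $\tau=\sigma(x^*)$. Since $z^*_{J_k}\le P_{J_k}f_{x^*}$, identity (1) gives

$$G_J\ge P_ng_{x^*}.$$

The right-hand side is an average of $n$ i.i.d. variables with mean $\mathscr G$ and variance $\tau^2$.

If $\tau=0$, then $G_J\ge\mathscr G$ a.s., and $z_\alpha\ge0$ by hypothesis. The probability in (4) is then one.

Suppose $\tau>0$. By Theorem 2(iv) and the choice of $x^*$, we have $e_n=\min\{z_\alpha(s_J-\tau),0\}\to0$ a.s. Moreover,

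$$\sqrt n\,(G_J-\mathscr G)+z_\alpha s_J\ \ge\ \sqrt n\,(P_ng_{x^*}-\mathscr G)+z_\alpha\tau+e_n .$$

By the central limit theorem and Slutsky's lemma, the right-hand side converges in distribution to $N(z_\alpha\tau,\tau^2)$. The probability that it is nonnegative therefore tends to $\Phi(z_\alpha)=1-\alpha$. □

## 5 Illustration: a degenerate newsvendor problem

Inequality (4) is stated in [11] for all $\alpha\in(0,1)$, with no condition on the variance. In this section, we show that the condition in Theorem 3 cannot be dropped. The example is not used in Sect. 4 and does not affect the confidence levels used in practice.

**Example 1** Consider a newsvendor with unit overage and underage costs, with order and demand measured from the median demand:

$$X=\Xi=[-1,1],\qquad f(x,\xi)=|x-\xi|=\min\{y_1+y_2:\ y_1-y_2=\xi-x,\ y\ge0\}.$$

After shifting $x$ and adding a slack variable, this problem is in the class of [11]. Let $\tilde\xi$ be symmetric about zero, with

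$$\mathbb P(|\tilde\xi|\le t)=H(t)=\frac1{1-\ln t},\qquad 0<t\le1 .$$

This distribution is continuous and has the unique median zero, so $X^*=\{0\}$. Take $\hat x=0$, so that $\mathscr G=0$ and $\sigma^2(x^*_{\max})=0$. We claim that, for every $\alpha>1/2$, the probability in (4) tends to zero along $n=2m$ with $m$ odd.

As in [11], let $J_1$ and $J_2$ index the odd and even order statistics. This choice solves (PM). Indeed, for every $S$, a transportation plan must carry mass at least $1/n$ across the gap between $\tilde\xi^{(l)}$ and $\tilde\xi^{(l+1)}$ for each odd $l$, and pairing consecutive order statistics attains this bound. The sampled solutions are the medians of the halves, $x^*_{J_1}=\tilde\xi^{(m)}$ and $x^*_{J_2}=\tilde\xi^{(m+1)}$.

Fix $k$ and put $t=|x^*_{J_k}|$. Let $M$ be the number of observations in the whole sample lying strictly between $0$ and $x^*_{J_k}$, and let $V$ be the sum of $|\tilde\xi^i|/t$ over them. The function $g(x^*_{J_k},\cdot)$ equals $t$ at the $(m+1)/2$ observations of $J_k$ that lie at or beyond $x^*_{J_k}$. At each of the other $(m-1)/2$, it equals $2|\tilde\xi^i|-t$ if the observation is counted in $M$, and $-t$ otherwise. Hence

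$$0\le G_{J_k}\le\frac{t(1+2V)}m,\qquad s_J^2\ge\tfrac12s^2_{J_k}\ge\tfrac14(t-G_{J_k})^2. \tag{5}$$

Given $x^*_{J_k}$ and $M$, the $M$ observations are distributed as independent draws from $P$ conditioned on the interval between $0$ and $x^*_{J_k}$. Since $vH'(v)=H(v)^2$, each term of $V$ has conditional mean

$$\frac1{tH(t)}\int_0^tH(v)^2\,dv\le H(t).$$

If $B$ is the number of negative observations, then $M\le|B-m|$, so $\mathbb EM^2\le n/4$. Also, $t\to0$ a.s. by Theorem 2(i). The Cauchy–Schwarz inequality and bounded convergence now give

$$\mathbb EV\le\mathbb E[MH(t)]\le\tfrac12\sqrt n\,\big(\mathbb E[H(t)^2]\big)^{1/2}=o(\sqrt n).$$

By (5), $\sqrt n\,G_{J_k}/t\to0$ in probability, and $s_J\ge t/4>0$ with probability tending to one. This holds for both values of $k$, so $\mathbb P(\sqrt n\,G_J<\varepsilon s_J)\to1$ for every $\varepsilon>0$. Taking $\varepsilon=-z_\alpha$ proves the claim.

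The failure also occurs at suboptimal candidates. Add a first-stage variable in $[0,1]$ that has unit cost and does not enter the second stage, and set it to one in $\hat x$. Then $\mathscr G$ and $G_J$ both increase by one, while $s_J$ is unchanged.

## 6 Summary and future work

Under (A1)–(A3), we have derived the consistency of A2RP-B from one pigeonhole estimate and one polynomial approximation. Asymptotic validity follows, except when $\alpha>1/2$ and $\sigma^2$ vanishes on $X^*$, where it can fail.

Convexity is never used, so the results also apply, for instance, when some first-stage variables are integer. Optimality in (PM) enters only through (2). The conclusions therefore hold for any measurable rule that splits the sample into equal halves with $\hat\mu_d(P_n,P_{J_1})\to0$ a.s.

The argument does not measure how much bias the partition removes at a given sample size. Quantifying this for multivariate problems is a natural next step.
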